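# Limits of Feedback for Discretised Source Localisation Using Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents can localise a source from binary measurements by maintaining a Bayesian posterior on a grid and steering by it. This paper asks whether feedback can make that posterior concentrate on the cell containing the source. We treat square grids in the plane and agents confined to a bounded region. The probability of detection is an increasing analytic function of received power, which decreases smoothly with range. A strategy is called *settling* if concentration of the posterior on a cell brings the agents to a formation determined by that cell. Posterior-mean and maximum a posteriori (MAP) feedback are examples.

Suppose the estimator uses an upper bound on the source power, and the true power lies in an arbitrarily short interval ending at that bound. On all sufficiently fine grids, every settling strategy is then inconsistent for a fraction of source positions and powers that is bounded below, independently of the grid spacing and the number of agents. For the Friis model with Gaussian noise, finite non-collinear formations fail for some sources even when the power is known. We also compute the limiting failure fraction of the D-optimal controller for small power errors. Finally, we give a non-settling rule for four agents that is consistent for every source position, provided the grid is fine and the power error is small.

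## I. Introduction

A binary sensor reports only whether a signal has crossed a threshold. A common way to localise a source from such reports is to divide the search region into cells, represent each cell by its centre, and apply Bayes' rule to the centres. The weight of a centre is read as the probability that its cell contains the source. Since the source is almost never at a centre, this reading needs justification.

Selvaratnam, Shames, Manton and Ristic [1] call the discrete posterior *consistent* if it vanishes asymptotically on every cell that does not contain the source. They give conditions for consistency when the source is at a centre. For other sources and periodic measurement locations, they show that only centres minimising a Kullback-Leibler (KL) divergence survive, and observe that these need not be the nearest ones. They also study an estimator that knows only an upper envelope for the probability of detection, and they simulate a controller that places a D-optimal formation about the posterior mean. They leave open the analysis of the closed loop and the design of controllers that guarantee consistency.

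We address both questions for square grids in the plane, under the range-dependent model of Section II. The lower bounds concern settling strategies, a class that contains the periodic sequences and the controllers of [1].

1. If the power may lie anywhere in an interval ending at its assumed value, every settling strategy in a given bounded region fails on a fixed positive fraction of positions and powers, on all fine grids (Theorem IV.2). Neither refining the grid nor adding agents removes this fraction.
2. For a class of power-law models that includes the example of [1], settling to a finite non-collinear formation causes failure on an open set of positions. This holds even with known power, on every grid with at least three columns (Theorem V.1).
3. For inverse-square propagation and a small relative overestimate $\varepsilon$ of the power, the D-optimal controller of [1] fails on a fraction of positions that tends to $2\varepsilon+O(\varepsilon^2)$ as the grid is refined (Theorem VI.2). Here the optimal radius is assumed to be interior to its permitted range.
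4. Centring four agents on a suitable *corner* of the MAP cell gives consistency at every position. This holds on all fine grids and throughout a short interval of powers that does not depend on the grid (Theorem VI.3).

The last result shows that the obstruction comes from settling, since the estimator itself is unchanged. The constants in the first and last results are not explicit. Failure always refers to the choice of cell: in the third result the position error remains of the order of the grid spacing.

Earlier work falls into two groups. In localisation, a discretised posterior also underlies infotaxis [2]. Ziavras et al. [3] prove closed-loop convergence for a grid search with binary reports, under a likelihood that is exactly correct for one cell. Jawaid et al. [4] study mismatched detection probabilities by simulation and experiment, with a sensor that inspects one cell at a time. In neither [3] nor [4] does the position of the source within its cell affect the measurements.

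The second group concerns misspecified Bayesian learning. Berk [5] showed that the posterior concentrates on KL minimisers. When beliefs determine the data collected, limit points must minimise the divergence that they themselves induce [6], [7], and strict minimisers are locally stable [8]. Dai et al. [9] exhibit both incorrect concentration and non-convergence under posterior sampling on a finite model class. Lemma III.2 below is a version of these known principles. Our lower bounds concern a further question, which is whether *any* choice of formations can make the stability regions agree with the cells. The reflection argument in Section V is related to the role of odd functions for the circular Radon transform [10]. The corner rule consults hypotheses other than the leader, as does top-two sampling [11], and its proof uses the two-point comparison familiar from symmetrisation [12].

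Section II states the problem, and Section III develops the tools. Sections IV and V prove the two impossibility results. Section VI treats D-optimal formations and the corner rule, and Section VII concludes.

## II. Problem formulation

The source lies at $\mathbf s\in S=[0,L]^2$. The region is tiled by closed square cells $C_1,\dots,C_M$ of side $h$, with midpoints $\mathbf c_1,\dots,\mathbf c_M$ called *centres*. Readings $d_k\in\{0,1\}$ are taken at locations $\boldsymbol\xi_k$ in a compact set $X$ with $S\subset X\subset\mathbb R^2$. Given $\boldsymbol\xi_k$ and the past, a source of power $P$ produces $d_k=1$ with probability $f_P(\|\mathbf s-\boldsymbol\xi_k\|^2)$, where
$$f_P(w)=F\big(P\,a(w)\big).$$
We assume throughout that $F:(0,\infty)\to(0,1)$ is real-analytic with $F'>0$, and that $a:[0,\infty)\to(0,\infty)$ is smooth with $a'<0$. The model is a *power law* if
$$a(w)=(w+z^2)^{-\beta},\qquad z,\beta>0. \tag{1}$$
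The Friis example of [1, Section VI] has $\beta=1$ and altitude $z$. Its $F$ is a Gaussian distribution function, which is entire.

The estimator uses an assumed power $\hat P\ge P$. Write
$$\hat f=f_{\hat P},\qquad \varepsilon=1-P/\hat P,\qquad \Delta_P=\hat f-f_P\ge0 .$$
Thus $\hat f$ is an envelope in the sense of [1, Section V]. Starting from a strictly positive prior, the posterior is updated by
$$\hat p_k(i)\propto \hat p_{k-1}(i)\,\hat f(\|\mathbf c_i-\boldsymbol\xi_k\|^2)^{d_k}\big[1-\hat f(\|\mathbf c_i-\boldsymbol\xi_k\|^2)\big]^{1-d_k}.$$
A *strategy* specifies the conditional law $\pi_k$ of $\boldsymbol\xi_k$ given the earlier locations and readings. It may depend on the grid and the model, but not on $(\mathbf s,P)$. Both readings always have positive probability, so the laws of a finite history under different pairs $(\mathbf s,P)$ have the same null sets.

**Definition II.1 (Consistency [1, Definition III.2]).** The posterior is consistent at $(\mathbf s,P)$ if $\hat p_k(i)\to0$ almost surely for every $i$ with $\mathbf s\notin C_i$. Otherwise the strategy *fails* at $(\mathbf s,P)$.

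**Definition II.2 (Settling).** A strategy *settles at $i$* if there is a probability measure $\nu_i$ on $X$, its *limit formation*, with the following property. For each continuous $\varphi:X\to\mathbb R$ and $\eta>0$, there are $\delta>0$ and $m,k_0\in\mathbb N$ such that, almost surely, for all $k\ge k_0$,
$$\min_{k\le t<k+m}\hat p_t(i)\ge1-\delta\ \implies\ \Big|\frac1m\sum_{t=k+1}^{k+m}\int\varphi\,d\pi_t-\int\varphi\,d\nu_i\Big|\le\eta .$$
The strategy is *settling* if it settles at every $i$.

Examples include:

- periodic location sequences;
- drawing $\boldsymbol\xi_k$ from a law that depends continuously on $\hat p_{k-1}$, as in posterior sampling;
- agents that track target positions with a first-order lag and a bounded delay, where the targets are functions of the posterior that are continuous at point masses.

In the last example, if $\delta$ is small, all but a bounded number of the locations in a window are close to the limiting targets. This covers the posterior-mean and MAP controllers of [1]. The definition imposes no relation between the formations of different cells.

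## III. Behaviour of the posterior in closed loop

### A. Cross-entropy and its expansion

Let $\theta=\ln[\hat f/(1-\hat f)]$ and $\psi=-\ln(1-\hat f)$, so that $\theta'<0$ and $\psi'=\hat f\theta'$. The assumed log-likelihood of a reading $d$ is $d\theta-\psi$. For a probability measure $\nu$ on $X$, define
$$K_\nu(\mathbf s,\mathbf c)=\int\Big[\psi(\|\mathbf c-\boldsymbol\xi\|^2)-f_P(\|\mathbf s-\boldsymbol\xi\|^2)\,\theta(\|\mathbf c-\boldsymbol\xi\|^2)\Big]d\nu(\boldsymbol\xi).$$
This is the average KL divergence from the true law to the law assumed for a source at $\mathbf c$, up to a term independent of $\mathbf c$. Consequently
$$\ln\frac{\hat p_n(i)}{\hat p_n(l)}=\ln\frac{\hat p_0(i)}{\hat p_0(l)}+\sum_{k=1}^n\big[K_{\pi_k}(\mathbf s,\mathbf c_l)-K_{\pi_k}(\mathbf s,\mathbf c_i)\big]+Y^{il}_n, \tag{2}$$
where $Y^{il}$ is a martingale with bounded increments. The Azuma-Hoeffding inequality gives $Y_n^{il}/n\to0$ almost surely.

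Fix a base point $\mathbf x\in S$, and put $\mathbf y=\boldsymbol\xi-\mathbf x$ and $w=\|\mathbf y\|^2$. With scalar functions evaluated at $w$, define
$$
\begin{aligned}
\mathbf g&=-2\int\Delta_P\theta'\,\mathbf y\,d\nu,\qquad\qquad B=4\int\theta' f_P'\,\mathbf y\mathbf y^\top d\nu,\\
H&=B+\int\big[2\Delta_P\theta'\,I+4(\Delta_P\theta')'\,\mathbf y\mathbf y^\top\big]d\nu .
\end{aligned}\tag{3}
$$
Below, $C$ and $\kappa$ denote positive constants. They, and the constants implied by $O(\cdot)$, are uniform over $\nu$, over points of $S$, and over $P$ in a fixed interval $[P_0,\hat P]$ with $P_0>0$.

**Lemma III.1.** Let $\mathbf x,\mathbf x+\mathbf u,\mathbf x+\mathbf q\in S$, and set
$$\Lambda(\mathbf u,\mathbf q)=K_\nu(\mathbf x+\mathbf u,\mathbf x+\mathbf q)-K_\nu(\mathbf x+\mathbf u,\mathbf x).$$
Let $\sigma(\nu)$ be the least eigenvalue of the covariance matrix of $\nu$. Then
$$\Lambda(\mathbf u,\mathbf q)=\mathbf g\cdot\mathbf q+\tfrac12\mathbf q^\top H\mathbf q-\mathbf q^\top B\mathbf u+O(\|\mathbf u\|^3+\|\mathbf q\|^3), \tag{4}$$
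$$(\kappa\sigma(\nu)-C\varepsilon)\|\mathbf q\|^2\le\Lambda(\mathbf 0,\mathbf q)-\mathbf g\cdot\mathbf q\le C\|\mathbf q\|^2, \tag{5}$$
$$|\Lambda(\mathbf u,\mathbf q)-\Lambda(\mathbf 0,\mathbf q)|\le C\|\mathbf u\|\|\mathbf q\|. \tag{6}$$

*Proof.* We have
$$\nabla_{\mathbf c}K_\nu=2\int\big[\hat f(\|\mathbf c-\boldsymbol\xi\|^2)-f_P(\|\mathbf s-\boldsymbol\xi\|^2)\big]\theta'(\|\mathbf c-\boldsymbol\xi\|^2)\,(\mathbf c-\boldsymbol\xi)\,d\nu .$$
At $\mathbf s=\mathbf c=\mathbf x$ this equals $\mathbf g$, and its derivatives in $\mathbf c$ and $\mathbf s$ are $H$ and $-B$. All derivatives of $K_\nu$ up to order three are uniformly bounded. Taylor's theorem gives (4), (6) and the upper bound in (5).

For the lower bound, $\Lambda(\mathbf 0,\mathbf q)$ is the sum of two terms. One is
$$\int\Delta_P(w)\big[\theta(\|\mathbf y-\mathbf q\|^2)-\theta(w)\big]d\nu=\mathbf g\cdot\mathbf q+O(\varepsilon\|\mathbf q\|^2).$$
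The other is the average KL divergence between Bernoulli laws with means $\hat f(w)$ and $\hat f(\|\mathbf y-\mathbf q\|^2)$. Since $|\hat f'|$ is bounded away from zero on compact intervals, Pinsker's inequality bounds this term below by a positive multiple of
$$\int(2\mathbf q\cdot\mathbf y-\|\mathbf q\|^2)^2d\nu\ge4\sigma(\nu)\|\mathbf q\|^2. \qquad\square$$

### B. Stability of a cell

Given an index $i$ and a measure $\nu$, define
$$\Gamma(\mathbf s,P)=\min_{l\ne i}\big[K_\nu(\mathbf s,\mathbf c_l)-K_\nu(\mathbf s,\mathbf c_i)\big].$$
The next lemma adapts the principles of [6]–[8] to Definition II.2.

**Lemma III.2.** Suppose the strategy settles at $i$ with limit formation $\nu$, and let $\mathcal E$ be the event $\{\hat p_k(i)\to1\}$.

1. If $\Gamma(\mathbf s,P)<0$, then $\mathcal E$ has probability zero at $(\mathbf s,P)$.
2. If $\Gamma(\mathbf s,P)>0$ and $\mathcal E$ has positive probability at some pair $(\mathbf s',P')$, then it has positive probability at $(\mathbf s,P)$.

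*Proof.* For each $l\ne i$, apply Definition II.2 to the integrand of $K_\nu(\mathbf s,\mathbf c_l)-K_\nu(\mathbf s,\mathbf c_i)$, with $\eta=|\Gamma|/2$. Take the smallest resulting $\delta$ and the largest $k_0$.

In the first case, let $l$ attain the minimum. On $\mathcal E$, every sufficiently late window has average drift at most $-\eta$. By (2), $\hat p_n(i)/\hat p_n(l)\to0$ almost surely on $\mathcal E$, so $\mathcal E$ is null.

In the second case, fix a large $R$. For some $n\ge k_0$, the event that $\ln[\hat p_n(i)/\hat p_n(l)]\ge2R$ for all $l\neq i$ has positive probability at $(\mathbf s',P')$, and hence at $(\mathbf s,P)$. Condition on this event. By the Azuma-Hoeffding inequality, the probability that $Y^{il}_{n+j}-Y^{il}_n\le-R-\eta j/2$ for some $l$ and $j\ge1$ is at most
$$M\sum_{j\ge1}\exp\Big(-\frac{(R+\eta j/2)^2}{2C^2j}\Big)\le Me^{-\eta R/(2C^2)}\sum_{j\ge1}e^{-\eta^2j/(8C^2)} .$$
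This is less than one for large $R$. Suppose no such deviation occurs.

If $\hat p_t(i)\ge1-\delta$ for $n\le t<n+j$, splitting time into windows shows that each drift sum over these $j$ steps is at least $\eta j-C'$. Here $C'$ is independent of $R$, $n$ and $j$. Each log-ratio at time $n+j$ is then at least $R-C'+\eta j/2$. If $Me^{C'-R}\le\delta$, this gives $\hat p_{n+j}(i)\ge1-\delta$. By induction the bound holds for all $j$, and $\mathcal E$ occurs. $\square$

## IV. Lower bound under inexact knowledge of the power

Fix $0<P_0<\hat P$ and let $\mathcal P=[P_0,\hat P]$. By Lemma III.2, consistency requires $\Gamma\ge0$ inside $C_i$ and $\Gamma\le0$ outside it. We show that every formation violates these requirements on a set of substantial size.

Let $C_i^+$ be the $3\times3$ block of cells about $C_i$, and define
$$E_i=\{(\mathbf s,P)\in\operatorname{int}C_i\times\mathcal P:\Gamma<0\}\ \cup\ \{(\mathbf s,P)\in(C_i^+\setminus C_i)\times\mathcal P:\Gamma>0\}.$$

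**Lemma IV.1.** There are $\gamma_0,h_0>0$ such that $E_i$ has Lebesgue measure at least $\gamma_0h^2$ whenever $h\le h_0$, $\mathbf c_i\in[L/4,3L/4]^2$, and $\nu$ is a probability measure on $X$.

*Proof.* Otherwise there are spacings $h_n\to0$, centres $\mathbf x_n$ and measures $\nu_n$ for which this measure is $o(h_n^2)$. Pass to a subsequence along which $\mathbf x_n\to\mathbf x$, $\nu_n\to\nu$ weakly, and, for almost every $P\in\mathcal P$, the section of $E_i$ at $P$ has area $o(h_n^2)$. Call these powers *good*.

Let $\mathbf g_n$ be given by (3) for $(\mathbf x_n,\nu_n)$, and let $\mathbf g,B,H$ correspond to $(\mathbf x,\nu)$. Put $Q=[-\frac12,\frac12]^2$ and
$$\Lambda_n(\mathbf u,\mathbf q)=h_n^{-2}\big[K_{\nu_n}(\mathbf x_n+h_n\mathbf u,\mathbf x_n+h_n\mathbf q)-K_{\nu_n}(\mathbf x_n+h_n\mathbf u,\mathbf x_n)\big].$$
Call $\mathbf q\in\mathbb Z^2\setminus\{\mathbf 0\}$ *admissible* if $\mathbf x_n+h_n\mathbf q\in S$. Each fixed nonzero $\mathbf q$ is admissible for large $n$. By (4),
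$$\Lambda_n(\mathbf u,\mathbf q)=\frac{\mathbf g_n\cdot\mathbf q}{h_n}+\tfrac12\mathbf q^\top H\mathbf q-\mathbf q^\top B\mathbf u+o(1), \tag{7}$$
uniformly in $\mathbf u\in3Q$.

*Step 1: constraints from sources inside the cell.* Let $P$ be good. Every $\mathbf u\in Q$ is a limit of points $\mathbf u_n$ at which $\Lambda_n(\mathbf u_n,\mathbf q)\ge0$ for all admissible $\mathbf q$. Take $\mathbf q=\pm\mathbf e_\alpha$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. For each sign, take the corner $\mathbf u$ that maximises $\mathbf q^\top B\mathbf u$. Then (7) yields
$$\limsup_n\frac{2|\mathbf g_n\cdot\mathbf e_\alpha|}{h_n}\le H_{\alpha\alpha}-|B_{\alpha1}|-|B_{\alpha2}|. \tag{8}$$
It follows that
$$\mathbf g=\mathbf 0,\qquad H_{\alpha\alpha}\ge|B_{\alpha1}|+|B_{\alpha2}|\quad(\alpha=1,2). \tag{9}$$
By continuity, (9) holds for every $P\in\mathcal P$. At $P=\hat P$, both $H$ and $B$ equal the Fisher information matrix $J=4\int\theta'\hat f'\,\mathbf y\mathbf y^\top d\nu$. Hence (9) forces $J$ to be diagonal. In general $H,B=J+O(\varepsilon)$, so (8) gives
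$$\limsup_n\|\mathbf g_n\|/h_n\le C\varepsilon\quad\text{for good }P. \tag{10}$$

*Step 2: the limit formation is not collinear.* Apply Lemma A.1 of the Appendix to each component of $\varphi\mapsto\int\varphi\theta'\mathbf y\,d\nu$. Its hypothesis holds because $\mathbf g=\mathbf 0$ throughout $\mathcal P$. Taking $\varphi=1/\theta'$ gives $\int\mathbf y\,d\nu=\mathbf 0$.

If $J_{\alpha\alpha}=0$, then $y_\alpha=0$ $\nu$-almost everywhere, since $\theta'\hat f'>0$. For $P<\hat P$ we would then have $H_{\alpha\alpha}=2\int\Delta_P\theta'\,d\nu<0$, contrary to (9). Thus $J$ is positive definite. So is $\int\mathbf y\mathbf y^\top d\nu$, which is the covariance matrix of $\nu$. Therefore $\sigma(\nu_n)\ge\sigma(\nu)/2>0$ for large $n$.

*Step 3: constraints from sources outside the cell.* Let $P$ be good and $n$ large. By (5), (6) and (10),
$$\Lambda_n(\mathbf u,\mathbf q)\ge\big(\tfrac12\kappa\sigma(\nu)-C\varepsilon\big)\|\mathbf q\|^2-C\|\mathbf q\|$$
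for $\mathbf u\in3Q$ and all admissible $\mathbf q$. For small $\varepsilon$ this is positive outside a fixed finite set of vectors $\mathbf q$.

Let $\mathbf e=\pm\mathbf e_\alpha$. As $J$ is diagonal, every integer vector $\mathbf q\notin\{\mathbf 0,\mathbf e\}$ satisfies
$$\tfrac12\mathbf q^\top J\mathbf q-\tfrac12\mathbf q^\top J\mathbf e\ge\tfrac12\min(J_{11},J_{22}).$$
Apply (7) and (10) to the remaining finite set. We obtain $\varepsilon_0,r_0>0$ such that, for good $P$ with $\varepsilon\le\varepsilon_0$ and all large $n$,
$$\Lambda_n(\mathbf u,\mathbf q)>0\quad\text{whenever }\|\mathbf u-\mathbf e/2\|\le r_0\text{ and }\mathbf q\ne\mathbf e\text{ is admissible}. \tag{11}$$
Near the midpoint of an edge, the sign of $\Gamma$ is thus decided by the neighbour across that edge.

Suppose $H_{\alpha\alpha}>B_{\alpha\alpha}$ at such a power. By (7),
$$\Lambda_n(\tfrac12\mathbf e_\alpha,\mathbf e_\alpha)+\Lambda_n(-\tfrac12\mathbf e_\alpha,-\mathbf e_\alpha)\to H_{\alpha\alpha}-B_{\alpha\alpha}.$$
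For each large $n$, one of the two terms exceeds a third of this limit. For the corresponding $\mathbf e$, (7) and (11) give $\Gamma>0$ for all $\mathbf u$ in a disc about $\mathbf e/2$ whose radius is independent of $n$. Half of this disc lies outside $Q$, which contradicts the goodness of $P$.

Together with (9) and continuity, this proves $H_{\alpha\alpha}=B_{\alpha\alpha}$ for both $\alpha$ and all $P\in\mathcal P$ close to $\hat P$.

*Step 4: the constraints are incompatible.* Taking the trace in (3) gives
$$0=\operatorname{tr}(H-B)=4\int(w\,\Delta_P\,\theta')'\,d\nu$$
on an interval of powers. By Lemma A.1, $\int(w\varphi\theta')'\,d\nu=0$ for every smooth $\varphi$. The choice $\varphi=1/\theta'$ gives $\nu(X)=0$, a contradiction. $\square$

**Theorem IV.2 (Failure on a Fixed Fraction).** There are $\gamma,h_0>0$, depending only on $F,a,S,X$ and $\mathcal P$, with the following property. For every grid with $h\le h_0$, every strictly positive prior and every settling strategy, the strategy fails on at least a fraction $\gamma$ of $S\times\mathcal P$ by Lebesgue measure.

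*Proof.* Consider a centre $\mathbf c_i\in[L/4,3L/4]^2$. If $\{\hat p_k(i)\to1\}$ is null at every pair, the strategy fails throughout $\operatorname{int}C_i\times\mathcal P$. Otherwise Lemma III.2, with $\nu=\nu_i$, shows that it fails throughout $E_i$. In either case it fails on a subset of $C_i^+\times\mathcal P$ of measure at least $\min(\gamma_0,\hat P-P_0)h^2$.

For $h\le L/4$ there are at least $(L/4h)^2$ such centres. Almost every point belongs to at most nine blocks. The failure set therefore has measure at least $\min(\gamma_0,\hat P-P_0)L^2/144$. $\square$

*Remark IV.1.* The formations may be redesigned for each cell and each grid, and may have infinite support. Some uncertainty in the power is needed for a fixed fraction, as the case $\varepsilon=0$ of Theorem VI.2 shows.

## V. Exact knowledge of the power

We now fix the power, allowing $P=\hat P$. For finite formations, a straight decision boundary forces a reflection symmetry. Two parallel edges then impose incompatible symmetries.

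**Theorem V.1 (Finite Formations).** Assume the power law (1), and suppose $F$ extends to an entire function. Let $C_i$ have both a left and a right neighbour. Suppose the strategy settles at $i$, with a limit formation whose support is finite and not collinear. Then, for each $P\in(0,\hat P]$, the strategy fails for all $\mathbf s$ in some nonempty open set.

*Proof.* Suppose the set of failing positions has empty interior. The posterior is then consistent at some point of $\operatorname{int}C_i$, so both parts of Lemma III.2 apply. Since $\Gamma$ is continuous, $\Gamma\ge0$ on $C_i$ and $\Gamma\le0$ on $S\setminus C_i$. Hence $\Gamma=0$ on both vertical edges of $C_i$.

Fix one of these edges, and let $W=\{(x_0,t):t\in\mathbb R\}$ be the line containing it. For some $l\ne i$, the real-analytic function $K_{\nu_i}(\mathbf s,\mathbf c_l)-K_{\nu_i}(\mathbf s,\mathbf c_i)$ has infinitely many zeros on the edge, and so vanishes on $W$. Thus $\sum_{\boldsymbol\xi}\omega(\boldsymbol\xi)f_P(\|\mathbf s-\boldsymbol\xi\|^2)$ is constant on $W$, where
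$$\omega(\boldsymbol\xi)=\nu_i(\{\boldsymbol\xi\})\big[\theta(\|\mathbf c_i-\boldsymbol\xi\|^2)-\theta(\|\mathbf c_l-\boldsymbol\xi\|^2)\big].$$
Let $\Pi$ be the perpendicular bisector of $\mathbf c_i$ and $\mathbf c_l$. The weight $\omega$ is positive at atoms on one side of $\Pi$, negative at atoms on the other, and zero on $\Pi$.

*Step 1: $\omega$ is odd under reflection in $W$.* On $W$, the term belonging to $\boldsymbol\xi=(\xi_1,\xi_2)$ is a multiple of
$$F\big(P[(t-\xi_2)^2+y^2]^{-\beta}\big),\qquad y=\sqrt{(\xi_1-x_0)^2+z^2}.$$
This is holomorphic in $t$ away from the rays $\{\xi_2+\mathrm i\tau:\tau\in\mathbb R,\ |\tau|\ge y\}$. Two atoms have the same pair $(\xi_2,y)$ exactly when they coincide or are mirror images in $W$. Group the terms accordingly.

Suppose some group has nonzero total weight, and choose such a group with least $y$. All other nonzero groups are holomorphic in the strip $|\operatorname{Im}t|<y$ and near $t_0=\xi_2+\mathrm iy$. Since the sum is constant, the chosen term continues holomorphically from the strip to a neighbourhood of $t_0$.

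The map $t\mapsto(t-\xi_2)^2+y^2$ is locally invertible at $t_0$. It sends $t_0$ to zero, and the segment just below $t_0$ to the positive axis. Hence $F(P\zeta^{-\beta})=G(\zeta)$ for small $\zeta>0$, where $G$ is holomorphic near zero. By the identity theorem, $F(Pe^{-\beta\tau})=G(e^\tau)$ for all complex $\tau$ with sufficiently negative real part. Thus $F$ is bounded outside a disc, and Liouville's theorem makes it constant. This contradicts $F'>0$, so every group has total weight zero.

*Step 2: the two edges conflict.* By Step 1, the mirror image in $W$ of any atom off $\Pi$ is an atom strictly on the opposite side of $\Pi$. Some atom lies off $\Pi$, because the support is not collinear. Hence $\Pi$ is not horizontal, and some horizontal line contains at least two atoms.

Consider any horizontal line containing at least two atoms. Neither its leftmost nor its rightmost atom lies on $\Pi$, since otherwise all its remaining atoms would lie strictly on one side of $\Pi$. The mirror images of both extreme atoms are therefore atoms. It follows that the extreme atoms are mirror images of each other, and their midpoint lies on $W$.

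The same argument applies to the other vertical edge, with its own index $l$. The same midpoint then lies on two distinct vertical lines, which is impossible. $\square$

*Remark V.1.* For the Friis example, the theorem applies to every periodic sequence satisfying the non-collinearity condition of [1, Section III-E]. It also applies to posterior-mean and MAP feedback with three or more equally spaced agents.

## VI. D-optimal formations

Let $\boldsymbol\delta_1,\dots,\boldsymbol\delta_N$, with $N\ge3$, be equally spaced on the circle of radius $r>0$ about the origin. Following [1, Section VI], agent $j$ obeys
$$\dot{\mathbf x}_j=-(\mathbf x_j-\hat{\mathbf s}-\boldsymbol\delta_j).$$
The agents measure simultaneously at regular intervals. After each round, and a fixed delay, the reference $\hat{\mathbf s}\in S$ is updated by one of three rules.

- **Mean rule.** Use the posterior mean.
- **MAP rule.** Use a centre of greatest posterior weight.
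- **Corner rule.** Use a corner of the MAP cell. Choose the left or right side according to which horizontal neighbour has greater weight, and choose the top or bottom side in the same way. A missing neighbour has weight zero.

Ties are broken arbitrarily.

Let $\mathbf v$ solve $\dot{\mathbf v}=\hat{\mathbf s}-\mathbf v$ with $\mathbf v(0)\in S$. Then $\mathbf v$ remains in $S$, and $\mathbf x_j-\mathbf v-\boldsymbol\delta_j\to0$. Since $\mathbf v$ is an exponentially weighted average of its initial value and past references, it has the following *tracking property*: if the distance from $\hat{\mathbf s}$ to a closed convex set tends to zero, so does the distance from $\mathbf v$.

Write $\mathbf v_n$ for the value of $\mathbf v$ at round $n$. Let $\nu^{\mathbf v}$ be uniform on the points $\mathbf v+\boldsymbol\delta_j$, and take $X$ large enough to contain these points and the trajectories. For centres $\mathbf c,\mathbf c'$, define
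$$A(\mathbf c,\mathbf c';\mathbf v)=K_{\nu^{\mathbf v}}(\mathbf s,\mathbf c')-K_{\nu^{\mathbf v}}(\mathbf s,\mathbf c).$$
Say that $\mathbf c$ *beats* $\mathbf c'$ if $\liminf_nA(\mathbf c,\mathbf c';\mathbf v_n)>0$. We work on the almost sure event that all martingales in (2) are $o(n)$. On this event, if $\mathbf c$ beats $\mathbf c'$, the ratio of the weight of $\mathbf c'$ to that of $\mathbf c$ tends to zero.

The offsets have mean zero and covariance $r^2I/2$. Evaluating (3) for $\nu^{\mathbf v}$ at the base point $\mathbf v$ therefore gives $\mathbf g=\mathbf 0$, $B=bI$ and $H=\lambda bI$, where
$$b=2w\theta'f_P'>0,\qquad\lambda=1+\frac{(w\Delta_P\theta')'}{w\theta'f_P'},\qquad\text{at }w=r^2. \tag{12}$$
In particular, $\lambda=1+O(\varepsilon)$.

### A. Localisation to neighbouring cells

**Lemma VI.1.** There are $R,\varepsilon_1,h_1>0$ such that the following hold almost surely under each of the three rules, for all $\mathbf s\in S$, $\varepsilon\le\varepsilon_1$ and $h\le h_1$.

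1. Every centre at distance at least $Rh$ from $\mathbf s$ is beaten, and $\limsup_n\|\mathbf v_n-\mathbf s\|\le(R+1)h$.
2. Let $\mathbf c$ and $\mathbf c'=\mathbf c+h\mathbf e$, with $\mathbf e\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$, be centres within $(R+1)h$ of $\mathbf s$. Let $\mathbf m$ be their midpoint. For all large $n$,
$$A(\mathbf c,\mathbf c';\mathbf v_n)=bh\big[\mathbf e\cdot(\mathbf m-\mathbf s)-(1-\lambda)\,\mathbf e\cdot(\mathbf m-\mathbf v_n)\big]+O(h^3), \tag{13}$$
$$\big|A(\mathbf c,\mathbf c';\mathbf v_n)-bh\,\mathbf e\cdot(\mathbf m-\mathbf s)\big|\le bh^2/10. \tag{14}$$
3. Every centre whose column or row of cells is at distance at least $h/4$ from $\mathbf s$ is beaten.

*Proof.* For the measure $\nu^{\mathbf v}$, the vector $\mathbf g$ is $C\varepsilon$-Lipschitz in the base point and vanishes at $\mathbf v$. Apply (5) at the base point $\mathbf s$, and put $d=\|\mathbf c-\mathbf s\|$. For small $\varepsilon$ and a constant $\kappa'>0$,
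$$\kappa'd^2-C\varepsilon d\|\mathbf s-\mathbf v\|\le K_{\nu^{\mathbf v}}(\mathbf s,\mathbf c)-K_{\nu^{\mathbf v}}(\mathbf s,\mathbf s)\le Cd^2+C\varepsilon d\|\mathbf s-\mathbf v\|.$$
Let $D=\limsup_n\|\mathbf v_n-\mathbf s\|$, and let $\mathbf c^*$ be a centre within $h$ of $\mathbf s$. If $R\ge1$ and $d\ge\max(D/2,Rh)$, then
$$\liminf_nA(\mathbf c^*,\mathbf c;\mathbf v_n)\ge(\kappa'-4C\varepsilon-C/R^2)\,d^2 .$$
Choose $R$ large and $\varepsilon_1$ small so that this is positive. All such centres are then beaten. Under each rule, the tracking property now gives $D\le\max(D/2,Rh)+h$. Hence $D\le(R+1)h$ and $D/2\le Rh$, which proves the first claim.

Next, (4) at the base point $\mathbf v=\mathbf v_n$ gives
$$K_{\nu^{\mathbf v}}(\mathbf s,\mathbf c)-K_{\nu^{\mathbf v}}(\mathbf s,\mathbf v)=b\big[\tfrac\lambda2\|\mathbf c-\mathbf v\|^2-(\mathbf c-\mathbf v)\cdot(\mathbf s-\mathbf v)\big]+O(h^3).$$
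Subtracting this from the same expression for $\mathbf c'$ gives (13). Since $\lambda=1+O(\varepsilon)$ and $\mathbf m-\mathbf v_n=O(h)$, reducing $\varepsilon_1$ and $h_1$ gives (14).

Finally, consider a centre as in the third claim. Either the first claim applies, or (14) shows that it is beaten by its neighbour on the side facing $\mathbf s$. $\square$

### B. Failure fraction of the mean and MAP rules

Let $\rho(r)=\hat f(r^2)$. The D-optimal radius of [1, Theorem IV.2] maximises $\rho'^2/[\rho(1-\rho)]$ over a permitted interval. If it is interior to that interval, it is a stationary point of this function.

**Theorem VI.2 (Limiting Failure Fraction).** Assume the power law (1), and let $r>0$ be a stationary point of $\rho'^2/[\rho(1-\rho)]$. Use the mean or MAP rule. For each sufficiently small $\varepsilon\ge0$, the fraction of $S$ on which the strategy fails converges, as $h\to0$, to
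$$1-\lambda^2=\frac{2\varepsilon}{\beta}+O(\varepsilon^2).$$

*Proof.* Put $\Phi(w)=w\theta'\hat f'$. Then $4\Phi(r^2)=\rho'^2/[\rho(1-\rho)]$, so $\Phi'(r^2)=0$. In $C^1$ on compact intervals,
$$\Delta_P=\varepsilon\hat f'\,\frac{a}{a'}+O(\varepsilon^2)=-\frac\varepsilon\beta(w+z^2)\hat f'+O(\varepsilon^2).$$
Substitution in (12) gives
$$\lambda=1-\frac\varepsilon\beta\,\frac{\big((w+z^2)\Phi\big)'}{\Phi}\bigg|_{w=r^2}+O(\varepsilon^2)=1-\frac\varepsilon\beta+O(\varepsilon^2).$$
Thus $0<\lambda\le1$ for small $\varepsilon$. Fix a small $\eta>0$, and write $\mathbf s=\mathbf c_i+h\mathbf u\in\operatorname{int}C_i$.

Suppose $\|\mathbf u\|_\infty\le\lambda/2-\eta$. By Lemma VI.1, at most one column other than that of $\mathbf s$ contains an unbeaten centre, and it is adjacent to the column of $\mathbf s$. Suppose there is such a column, in direction $\mathbf e$. By the tracking property, all limit points of $\mathbf v_n$ lie between the centre lines of these two columns. Let $\mathbf c'$ be an unbeaten centre in the other column, and let $\mathbf c=\mathbf c'-h\mathbf e$. Then $\limsup_n\mathbf e\cdot(\mathbf m-\mathbf v_n)\le h/2$, so (13) gives
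$$\liminf_nA(\mathbf c,\mathbf c';\mathbf v_n)\ge bh^2(\lambda/2-\mathbf e\cdot\mathbf u)-O(h^3)>0$$
for small $h$. This is a contradiction. Rows are treated in the same way, so the posterior is consistent.

Suppose instead that $\mathbf e\cdot\mathbf u\ge\lambda/2+\eta$ for some coordinate direction $\mathbf e$, and that $C_i$ does not meet $\partial S$. If $\hat p_k(i)\to1$, then $\mathbf v_n\to\mathbf c_i$. By (13),
$$A(\mathbf c_i,\mathbf c_i+h\mathbf e;\mathbf v_n)\to bh^2(\lambda/2-\mathbf e\cdot\mathbf u)+O(h^3),$$
which is negative for small $h$. Then $\mathbf c_i$ is beaten, a contradiction. Convergence to the correct cell therefore has probability zero.

The consistent fraction thus lies between $(\lambda-2\eta)^2$ and $(\lambda+2\eta)^2+O(h)$. Let $h\to0$ and then $\eta\to0$. $\square$

*Remark VI.1.* The leading coefficient does not depend on $F$, the altitude or the number of agents. For the Friis model it equals $2$.

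### C. Consistency of the corner rule

The corner rule does not try to place the formation on the source. It places an axis of symmetry of the formation on each grid line that passes close to the source.

**Theorem VI.3 (Closed-Loop Consistency).** Assume the general model of Section II. Use the corner rule with the four offsets $\pm r\mathbf e_1,\pm r\mathbf e_2$, for any fixed $r>0$. There are $\varepsilon_1,h_1>0$ such that, for every grid with $h\le h_1$ and every strictly positive prior, the posterior is consistent at every $\mathbf s\in S$ and every $P\in[(1-\varepsilon_1)\hat P,\hat P]$.

*Proof.* Take the constants of Lemma VI.1. We show that every centre in a column not containing $\mathbf s$ is beaten. The argument for rows is identical.

By the third claim of the lemma, we may assume that an interior vertical grid line $W$ passes within distance $h/4$ of $\mathbf s$. Only the two columns bordering $W$ can contain unbeaten centres. If $\mathbf s\in W$, both contain $\mathbf s$ and we are done. Assume $\mathbf s\notin W$.

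Eventually the MAP centre $\mathbf c$ lies in one of these columns and within $Rh$ of $\mathbf s$. For any such centre, let $\mathbf c_{\rm in}$ be its neighbour across $W$, and let $\mathbf c_{\rm out}$ be its opposite neighbour, if that exists. By (14), for large $n$,
$$
\begin{aligned}
A(\mathbf c_{\rm in},\mathbf c_{\rm out};\mathbf v_n)&=A(\mathbf c,\mathbf c_{\rm out};\mathbf v_n)-A(\mathbf c,\mathbf c_{\rm in};\mathbf v_n)\\
&\ge bh^2\big(\tfrac34-\tfrac14-\tfrac15\big)>0 .
\end{aligned}
$$
There are finitely many such centres. Hence, after a finite time, the corner rule always selects a point of $W$. By the tracking property, the distance from $\mathbf v_n$ to $W\cap S$ tends to zero.

Now let $\mathbf c,\mathbf c'$ be neighbours across $W$, with $\mathbf c$ on the side of $\mathbf s$. Write $\boldsymbol\xi^*$ for the mirror image of $\boldsymbol\xi$ in $W$. For $\mathbf v\in W$ the formation is invariant under this reflection, so the terms involving $\psi$ cancel. Agents on $W$ contribute nothing. Let $\boldsymbol\xi$ be the one point of the formation strictly on the side of $\mathbf s$. Then
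$$A(\mathbf c,\mathbf c';\mathbf v)=\tfrac14\big[\theta(\|\mathbf c-\boldsymbol\xi\|^2)-\theta(\|\mathbf c'-\boldsymbol\xi\|^2)\big]\big[f_P(\|\mathbf s-\boldsymbol\xi\|^2)-f_P(\|\mathbf s-\boldsymbol\xi^*\|^2)\big].$$
Both factors are positive, because $\theta$ and $f_P$ are strictly decreasing. By continuity, $A(\mathbf c,\mathbf c';\cdot)$ is bounded away from zero near the compact set $W\cap S$. Therefore $\mathbf c$ beats $\mathbf c'$. $\square$

*Remark VI.2.* Take $\mathcal P=[(1-\varepsilon_1)\hat P,\hat P]$ in Theorem IV.2. For the same model, estimator and region, and on all fine grids, every settling strategy fails on a fixed fraction of $S\times\mathcal P$, while the corner rule fails nowhere. The rule escapes the lower bound because it keeps comparing weights that both tend to zero.

## VII. Conclusion

On planar square grids, feedback that settles with the posterior cannot guarantee selection of the correct cell when the estimator knows only an upper bound on the power. For agents in a bounded region, the failure fraction stays positive under grid refinement. For power-law models with an entire receiver characteristic, finite non-collinear formations fail even when the power is known. Moving the reference of a four-agent formation to a corner of the MAP cell restores consistency on fine grids, for small power errors.

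Several questions remain. Theorem IV.2 is proved by compactness, and we do not know how its constant depends on the size of $X$. Theorem V.1 does not cover limit formations with infinite support. The lower bounds do not address strategies such as infotaxis, which need not settle, or estimators that infer the power jointly with the position.

## Appendix: Completeness of the detection profiles

The following lemma is used in Section IV. Its proof is a standard Fourier uniqueness argument of Wiener type. Let $\bar w=(\operatorname{diam}X)^2$.

**Lemma A.1.** Let $\mathcal T$ be a continuous linear functional on $C^1[0,\bar w]$. If $\mathcal T(\Delta_P)=0$ for all $P$ in an interval of positive length, then $\mathcal T(\varphi)=0$ for every smooth $\varphi$.

*Proof.* The function $P\mapsto\mathcal T(f_P)$ is real-analytic on $(0,\infty)$ and constant on an interval. It is therefore constant. Setting $P=e^t$ and differentiating gives
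$$\mathcal T\big(G(t+\ln a)\big)=0\quad\text{for all }t\in\mathbb R,\qquad G(t)=e^tF'(e^t).$$
The function $G$ is positive, and $\int G\le1$ because $F$ takes values in $(0,1)$. Its Fourier transform is thus continuous and nonzero near the origin.

Define a compactly supported distribution $U$ on $\mathbb R$ by $U(\chi)=\mathcal T\big(\chi(-\ln a)\big)$. The preceding identity says that $U*G=0$. For any test function $\chi$, the function $U*\chi$ is smooth and compactly supported, and $(U*\chi)*G=0$. The Fourier transform of $U*\chi$ is entire and vanishes near the origin, so $U*\chi=0$. Hence $U=0$.

Finally, $-\ln a$ is a smooth diffeomorphism of $[0,\bar w]$ onto a compact interval. Every smooth $\varphi$ therefore has the form $\chi(-\ln a)$ for some test function $\chi$, and so $\mathcal T(\varphi)=0$. $\square$
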